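# The Battle with Memory: Dependent Heavy-Tailed Demand vs Infinite Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Toyoizumi showed that an infinite server queue with batch arrivals is stable if the longest sojourn time in a batch has finite mean, and that this is necessary for Poisson arrivals of independent batches. We find the best possible converse for dependent batches. The input is stationary and ergodic with a finite positive batch rate. The batches are independent given a sequence of types, which may be the batches themselves. For every law of a typed batch and every rate of $\alpha$-, $\beta$- or $\rho$-mixing of the types, prescribed up to a constant factor, we give a necessary and sufficient condition for a stable input to exist. When it fails, every such input explodes almost surely. For example, let the batch sizes have tail exponent $p<1$ and $\alpha$-mixing rate $O(n^{-r})$, and let the sojourn times be i.i.d., independent of the sizes, with tail exponent $q>1$. Then stability is possible exactly when $pq>(r+p)/(r+1)$.

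**[Popular Summary]**

Even a model hospital with unlimited beds can accumulate infinitely many patients if infection clusters are very large and stays are very long. When clusters occur independently, the statistics of one cluster decide whether this happens.

Large clusters may instead come in waves. Their long stays then overlap, and the hospital may recover between waves. We determine how persistent the waves must be for this to be possible. The results concern whether the number of patients is finite, and do not say that waves lower the peak load.

## I. Introduction

In an epidemic, one large cluster of infections tends to be followed by others. Bursts of demand on an online platform behave similarly. A model of such demand needs memory as well as heavy tails.

Toyoizumi [1] asked when an infinite server queue survives heavy-tailed batches. His main theorem gives stability whenever the batch rate and the mean longest stay in a batch are finite. He proved the converse for Poisson arrivals of independent batches, and remarked that it can fail in general.

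We determine how far it can fail. For each law of the demand and each rate of $\alpha$-, $\beta$- or $\rho$-mixing, we decide whether explosion is forced. Neither the tails nor the rate need to be regularly varying, and no renewal or Markov structure is assumed. The answer is a balance among the batch size, the sojourn time and the length of memory.

## II. Power law demand and its memory

Batch $n\in\mathbb Z$ has $X_n$ customers with sojourn times $S_{n,1},\dots,S_{n,X_n}$, all finite. Put $Y_n=\max_i S_{n,i}$, with $Y_n=0$ for an empty batch.

Each batch has a *type* $Z_n$ in a standard Borel space. Given all the types, the batches are independent, and the law of batch $n$ is a fixed function of $Z_n$. The joint law of one type and its batch is the *demand law*. This description excludes no input, since the type may be the whole batch. A coarser type records independence that the model is known to have.

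Dropping the index for a generic batch, define
$$H_z(t)=P(Y>t\mid Z=z),\qquad m_z(d)=\int_0^\infty\{1-(1-H_z(t))^d\}\,dt .$$
Thus $m_z(d)$ is the mean longest stay in $d$ independent batches of type $z$, and $E[m_Z(1)]=E[Y]$. Since $1-(1-h)^d$ lies between $(1-e^{-1})\min(1,dh)$ and $\min(1,dh)$,
$$\frac{m_z(d)}d\le\int_0^\infty\min\{1/d,H_z(t)\}\,dt\le\frac{2m_z(d)}d. \tag{1}$$

Our main example is the *heavy-tailed arrival $(p,q)$* of [1], with dependent sizes. Here $Z_n=X_n$, and
$$P(X>k)=\prod_{i=1}^k\frac{i}{p+i}\asymp k^{-p}.$$
The sojourn times are i.i.d., are independent of the sizes, and have the same form of law with exponent $q$.

Memory is measured between the past $(Z_k)_{k\le0}$ and the future $(Z_k)_{k\ge n}$ by the usual coefficients [2]:

- $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over past events $A$ and future events $B$.
- $\beta(n)$ is the total variation distance between their joint law and the product of their laws.
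- $\rho(n)$ is the supremum of the correlation between square-integrable functions of the two.

Both $\beta(n)$ and $\rho(n)$ are at least $\alpha(n)$. A *rate* is any positive nonincreasing sequence $a(n)\to0$. We write
$$a^{-1}(u)=\min\{n\ge1:a(n)\le u\},\qquad A_k=\sum_{j=1}^k a(2^j).$$

## III. The queue and its stability under dependent demand

The batches arrive at times $\dots<T_{-1}<T_0=0<T_1<\cdots$. An *input* is a stationary ergodic sequence of interarrival times, types and batches, with mean interarrival time $1/\lambda\in(0,\infty)$. The interarrival times may depend on the batches in any way. The number of customers present at time $0$ is
$$L=\sum_{k\ge0}\sum_{i=1}^{X_{-k}}1\{S_{-k,i}>-T_{-k}\}.$$
The input is *stable* if $P(L<\infty)=1$. Otherwise it *explodes*, meaning that $P(L=\infty)=1$ (Appendix A).

The criterion of [1] is $E[Y]<\infty$. Its converse takes the following form (Appendix B). Fix a demand law and a rate $a$. A stable input with $\alpha(n)=O(a(n))$ exists if and only if there is a positive integer random variable $D$, defined jointly with $Z$, such that
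$$P(D>n)=O(a(n))\quad\text{and}\quad E\left[\frac{m_Z(D)}{D}\right]<\infty. \tag{2}$$
The same is true with $\beta$ in place of $\alpha$. One may think of $D$ as the length of a wave of similar batches. The choice $D=1$ gives the criterion of [1].

If $Z$ is real and $H_z(t)$ is nondecreasing in $z$, then (2) becomes
$$\int_0^1\frac{m_{Q(u)}(a^{-1}(cu))}{a^{-1}(cu)}\,du<\infty\quad\text{for some }c>0, \tag{3}$$
where $Q(u)=\inf\{z:P(Z>z)\le u\}$.

A stable input with $\rho(n)=O(a(n))$ exists if and only if (Appendix C)
$$\sum_{k\ge0}2^kE\left[\min\{H_Z(2^k),e^{-CA_k}\}\right]<\infty\quad\text{for some }C>0. \tag{4}$$

Each of these classes of inputs therefore has three possible regimes. If $E[Y]<\infty$, all its members are stable. If its criterion fails, all explode. In the remaining case it contains both stable and exploding inputs, so the demand law and the rate bound cannot decide the outcome.

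## IV. Battles against demand with memory

Consider the heavy-tailed arrival $(p,q)$ with $0<p<1<q$. For $t\ge1$ and $0<\varepsilon\le\delta\le1$,
$$H_x(t)\asymp\min(1,xt^{-q}),\qquad m_x(d)\asymp(xd)^{1/q},\qquad E[\min(\varepsilon X,\delta)]\asymp\varepsilon^p\delta^{1-p}.$$
In particular $P(Y>t)\asymp t^{-pq}$, so independent batches are stable exactly when $pq>1$. Since $Q(u)\asymp u^{-1/p}$, criterion (3) reads
$$\int_0^1u^{-1/(pq)}\{a^{-1}(cu)\}^{-(1-1/q)}\,du<\infty\quad\text{for some }c>0. \tag{5}$$

**Battle 1 (polynomial memory; the boundary moves).** Let $\alpha(n)=O(n^{-r})$ with $r>0$. Then $a^{-1}(cu)\asymp u^{-1/r}$. By (5), the servers can win if and only if
$$pq>\frac{r+p}{r+1}.$$
The Borel–Cantelli theorem of Dedecker, Merlevède and Rio [3], applied to the events $\{Y_n>n\}$, gives explosion only for $pq\le r/(r+1)$. For $(p,q)=(1/2,3/2)$ it covers $r\ge3$, whereas explosion is forced exactly when $r\ge1$.

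**Battle 2 (the arrival $(1/2,2)$; a rematch).** The demand wins this battle in [1]. Let $pq=1$ and $\alpha(n)=O(\exp(-n^b))$ with $b>0$. Near zero, the integrand in (5) has order $u^{-1}\{\log(1/u)\}^{-(1-1/q)/b}$. So the servers can win if and only if $b<1-1/q$. For $(1/2,2)$ the condition is $b<1/2$.

**Battle 3 (vanishing correlations; only the critical line is contested).** Let $\rho(n)=O(a(n))$. Since $A_k=o(k)$, the series in (4) converges together with
$$\sum_k2^{k(1-pq)}e^{-C(1-p)A_k}.$$
If $pq<1$, the demand always wins, however slow the rate. If $pq=1$ and $a(n)=\{\log(n+2)\}^{-b}$ with $b>0$, the servers can win if and only if $b\le1$.

## Appendix A: Stability criteria for general input

For single arrivals, the sufficiency of a finite mean sojourn time is classical [4]. For batches with exponential sojourn times, the condition $E[\log X]<\infty$ appears in [5] for Poisson arrivals and in [6] for batch Markovian arrivals; see also the thesis [7]. Tanny [8] proved that $\limsup Y_n/n$ is $0$ or $\infty$ for a stationary ergodic sequence, and O'Brien [9] showed that it is the same in both directions of time.

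The closest results to ours are the Borel–Cantelli lemmas of Tasche [10] and of Dedecker, Merlevède and Rio [3]. Theorem 3.2 of [3] concerns events with nonincreasing probabilities $p_n$, determined by the successive terms of a stationary sequence with mixing rate $O(a(n))$. Infinitely many occur almost surely if $a(2n)\le(1-\delta)a(n)$ eventually for some $\delta>0$, $p_n/a(n)\to\infty$, and $\sum p_n/a^{-1}(p_n)=\infty$. They use a weaker coefficient than $\alpha(n)$, and show optimality for polynomial rates by examples. For $Z=Y$, the necessity of (3) is close to their theorem. What is new here is the exact criterion for every demand law and every rate, including its dependence on the types, and its counterpart for $\rho$.

We begin with a version of the Tanny–O'Brien dichotomy. It shows that the criterion of [1] becomes necessary once consecutive batches may be merged.

A *grouping* is a $\{0,1\}$-valued sequence $(\epsilon_n)$, possibly randomized, that is jointly stationary with the input and has infinitely many ones in both directions. A new group starts at each $n$ with $\epsilon_n=1$. Let $Y_n^*$ be the longest stay in the group starting at $n$, and let $Y_n^*=0$ if $\epsilon_n=0$.

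Suppose that $E[Y_0^*]<\infty$. The first Borel–Cantelli lemma gives $Y_n^*/|n|\to0$. By the ergodic theorem, group starts have an almost surely positive density. Hence the start $s(n)$ of the group containing $n$ satisfies $s(n)/n\to1$ as $|n|\to\infty$. Since $Y_n\le Y^*_{s(n)}$, we get $Y_n/|n|\to0$. This in turn implies stability, because $-T_{-k}/k\to1/\lambda$ and every batch is finite.

Conversely, suppose that $P(L<\infty)>0$. The invariant event $\{\limsup_k Y_{-k}/k\le1/\lambda\}$ has positive probability, hence probability one. With $c=2/\lambda$, the stationary sequence
$$R_n=\sup_{k\ge0}(Y_{n-k}/c-k)$$
is therefore finite and nonnegative. Take an independent $U_0$ uniform on $[0,1)$, and define for all $n\in\mathbb Z$
$$U_n=U_{n-1}+\frac1{R_n+2}\pmod 1,\qquad \epsilon_n=1\left\{U_{n-1}+\frac1{R_n+2}\ge1\right\}.$$
Each $U_n$ is uniform and independent of the input, and the increments have divergent sums in both directions. So $(\epsilon_n)$ is a grouping.

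Put $y=Y_n/(2c)$. For $1\le j\le y$ we have $R_{n+j}\ge y$. These increments sum to less than one, so at most one group starts in $(n,n+y]$. Thus $y\le\ell+\ell'$, where $\ell$ and $\ell'$ are the numbers of batches in the group of $n$ and in the next group. Kac's formula gives $E[\epsilon_0\ell]=E[\epsilon_0\ell']=1$ at $n=0$, and hence $E[Y_0^*]\le4c$. We have proved:

**Theorem 1.** *For any input, the following are equivalent:*

1. $P(L<\infty)>0$;
2. $P(L<\infty)=1$;
3. $Y_n/|n|\to0$ *almost surely as* $|n|\to\infty$;
4. $E[Y_0^*]<\infty$ *for some grouping.*

The grouping $\epsilon_n\equiv1$ gives the criterion of [1]. To express stability through the types, put
$$\Sigma^\pm=\sum_{k\ge1}H_{Z_{\pm k}}(k).$$

**Lemma 1.** *If the input is stable, then $\Sigma^+$ and $\Sigma^-$ are finite almost surely. If $\Sigma^-$ is finite almost surely, then the input is stable.*

*Proof.* Given the types, the events $\{Y_{\pm k}>k\}$ are independent. By the two Borel–Cantelli lemmas, almost surely $\Sigma^\pm<\infty$ exactly when finitely many of the corresponding events occur. Statement 3 of Theorem 1 now gives the first claim. If $\Sigma^-<\infty$, the same batches arriving at $T_n=n$ form a stable input. So statement 3 holds, and it does not involve the arrival times. ∎

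## Appendix B: The balance criterion under strong mixing

The first lemma is a converse to the criterion of [1] that holds for every stable input.

**Lemma 2.** *For every stable input there is a measurable positive integer function $d$ such that*
$$E\left[\frac{m_Z(d(Z))}{d(Z)}\right]\le9,\qquad P(d(Z)>n)\le16\,\alpha(n)\quad\text{for all large }n.$$

*Proof.* Let
$$F_n^\pm=\Big\{\sum_{k\ge n}H_{Z_{\pm k}}(k)>\tfrac12\Big\},\qquad q_n^\pm(z)=P(F_n^\pm\mid Z_0=z).$$
By Lemma 1, these events decrease to null sets. Hence
$$d(z)=\min\{n\ge1:q_n^+(z)\le\tfrac14,\ q_n^-(z)\le\tfrac14\}$$
is finite for almost every $z$. Set $d=1$ on the exceptional set.

For $B=\{q_n^\pm(Z_0)>1/4\}$ we have
$$\alpha(n)\ge P(B\cap F_n^\pm)-P(B)P(F_n^\pm)\ge P(B)\{\tfrac14-P(F_n^\pm)\}.$$
So $P(B)\le8\alpha(n)$ for large $n$. Adding the two signs proves the tail bound.

Write $D_j=d(Z_j)$. Call $j$ *isolated* if
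$$\sum_{k:\,|k-j|\ge D_j}H_{Z_k}(|k-j|)\le1.$$
The definition of $d$ gives $P(0\text{ is isolated}\mid Z_0)\ge1/2$. Let $\mathcal J$ be the set of isolated $j$ with $j\le-D_j$. We claim that
$$\sum_{j\in\mathcal J}\min\{1/D_j,H_{Z_j}(|j|)\}\le4. \tag{6}$$

Assume that $\mathcal J$ is nonempty, and let $j^*=\max\mathcal J$. Put $\mathcal J'=\mathcal J\cap(j^*-D_{j^*},j^*]$, and choose $i\in\mathcal J'$ with the smallest $D_i$. Split the sum into three parts.

- If $j\notin\mathcal J'$, then $D_{j^*}\le|j-j^*|\le|j|$. These terms total at most $1$, because $j^*$ is isolated and each $H_z$ is nonincreasing.
- Fewer than $2D_i$ indices $j\in\mathcal J'$ have $|j-i|<D_i$. Each contributes at most $1/D_i$, so they total at most $2$.
- The other $j\in\mathcal J'$ satisfy $D_i\le|j-i|<D_{j^*}\le|j^*|\le|j|$. They total at most $1$, because $i$ is isolated.

This proves (6). Take expectations and shift each term to the origin, as in the mass transport principle. Conditioning on $Z_0$ gives
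$$\frac12E\Big[\sum_{k\ge D_0}\min\{1/D_0,H_{Z_0}(k)\}\Big]\le4.$$
By (1), $m_z(d)/d\le1+\sum_{k\ge d}\min\{1/d,H_z(k)\}$. The bound $9$ follows. ∎

**Remark 1.** If the types are independent, or independent beyond a fixed lag, then $d(Z)$ is bounded and Lemma 2 gives $E[Y]<\infty$. This contains the Poisson converse in [1].

We next construct stable inputs, using a variant of Matheron's dead leaves model. Let $\pi$ be the law of $Z$, and suppose that $m_Z(1)<\infty$ almost surely. Choose $M$ with $P(m_Z(1)\le M)\ge e^{-1}$, and let $\pi_0$ be $\pi$ conditioned on this event. Then
$$\pi=e^{-1}\pi_0+(1-e^{-1})\pi_1$$
for a probability measure $\pi_1\le2\pi$.

Let $\nu_z$ be a measurable family of shift-invariant measures on nonempty sets $\Gamma\subset\mathbb Z$, with $\nu_z(0\in\Gamma)=1$. Take a Poisson process $\eta$ of *waves* $(z,\Gamma,u)$, where $u\in[0,1]$, with the $\sigma$-finite intensity
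$$\mu=\pi_1(dz)\,\nu_z(d\Gamma)\,du.$$
Let $Z_n$ be the type of the wave with the largest $u$ among those containing $n$. If there is none, let $Z_n=Z_n'$, where $(Z'_n)$ is an independent i.i.d. sequence with law $\pi_0$.

The number of waves containing $n$ is Poisson with mean one, so $(Z_n)$ is stationary with marginal $\pi$. Generate the batches from their types, and add independent Poisson arrival times.

**Lemma 3.** *Put $h(z,\Gamma)=\sum_{k\ge1,\,-k\in\Gamma}H_z(k)$. If $h<\infty$ $\mu$-almost everywhere, $\int\min(1,h)\,d\mu<\infty$, and $\alpha(n)\to0$, then this construction gives a stable input.*

*Proof.* The types are ergodic because $\alpha(n)\to0$, and adjoining independent i.i.d. randomness preserves ergodicity. Next,
$$\Sigma^-\le\sum_{k\ge1}H_{Z'_{-k}}(k)+\sum_{(z,\Gamma,u)\in\eta}h(z,\Gamma).$$
The first sum has mean at most $M$. By Campbell's formula, the sum of $\min(1,h)$ over the waves is finite almost surely. Only finitely many waves then have $h>1$, and each has $h<\infty$. So the second sum is finite, and Lemma 1 applies. ∎

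**Theorem 2.** *Fix a demand law and a rate $a$. The following are equivalent:*

1. *some stable input with this demand law has $\alpha(n)=O(a(n))$;*
2. *some stable input with this demand law has $\beta(n)=O(a(n))$;*
3. *criterion (2) holds.*

*If they fail, every input with this demand law and $\alpha(n)=O(a(n))$ has $P(L=\infty)=1$.*

*Proof.* Statement 2 implies statement 1, which implies statement 3 by Lemma 2. The last sentence follows from Theorem 1.

Assume criterion (2). Then $m_Z(1)\le m_Z(D)<\infty$ almost surely. Let $\nu_z$ give mass $P(D=d\mid Z=z)/d$ to each interval of $d$ consecutive integers.

The mean number of waves containing both $0$ and $n$ is at most $2E[(D-n)^+/D]\le2P(D>n)$. After these waves are deleted, the past and future types are independent. The deletion changes their joint law, and each of the two marginals, by at most $2P(D>n)$ in total variation. Therefore
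$$\beta(n)\le6P(D>n)=O(a(n)).$$

All waves are finite, so $h<\infty$. Among intervals of $d$ integers, the one ending at $-k\le-1$ has $h\le dH_z(k)$, and fewer than $d$ of those ending at a nonnegative integer have $h>0$. By (1),
$$\int\min(1,h)\,d\mu\le2E\Big[1+\sum_{k\ge1}\min\{1/D,H_Z(k)\}\Big]\le2+4E\left[\frac{m_Z(D)}D\right]<\infty.$$
Lemma 3 gives statement 2. ∎

Integrals that pair a quantile function with an inverse mixing rate are familiar as sufficient conditions in limit theory [11]. The next corollary puts (2) in such a form.

**Corollary 1.** *If $Z$ is real and $H_z(t)$ is nondecreasing in $z$ for each $t$, then (2) and (3) are equivalent.*

*Proof.* Let $U$ be uniform on $(0,1)$, and put $D'=a^{-1}(cU)$. Then $Q(U)$ has the law of $Z$, and $P(D'>n)=\min\{1,a(n)/c\}$. So (3) implies (2).

Given (2), choose $c$ with $P(D>n)\le a(n)/c$ for all $n\ge1$. Then $D$ is stochastically smaller than $D'$, and for $s,t>0$,
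$$\begin{aligned}
P(1/D>s,\ H_Z(t)>s)&\ge\{P(1/D'>s)+P(H_Z(t)>s)-1\}^+\\
&=P(1/D'>s,\ H_{Q(U)}(t)>s).
\end{aligned}$$
The equality holds because the first event is increasing in $U$ and the second is decreasing. Integrating over $s$ and $t$ and using (1) gives (3). ∎

## Appendix C: Infinite server queues with ρ-mixing batch arrivals

For $\rho$-mixing we use sparse waves, built by a branching rule like that of Mandelbrot's fractal percolation. Let $1/2\ge s_1\ge s_2\ge\dots\ge0$, and put $v_0=1$ and $v_k=(2-s_k)v_{k-1}$.

The *cells* of level $0$ are the single integers. Cells of level $k$ are formed by pairing adjacent cells of level $k-1$, with an independent fair coin for each level choosing between the two pairings. This grid has a shift-invariant law, and almost surely any two integers share a cell. Fix such a grid.

To *fill* a cell of level $0$ is to put its point in $\Gamma$. To fill a cell of level $k$, fill both halves independently with probability $s_k/(2-s_k)$, and otherwise fill one half chosen uniformly. A given half is then filled with probability $v_{k-1}/v_k$. Conditionally on this, the other half is filled with probability $s_k$.

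For a cell $I$ of level $k$, let $P_I$ be the law of the following set. Fill $I$. Then, independently for each $j>k$, take the level-$j$ cell containing $I$ and, with probability $s_j$, fill its half that does not contain $I$.

If $I'$ is the parent of $I$, the restriction of $v_{k+1}P_{I'}$ to $\{\Gamma\cap I\ne\emptyset\}$ is $v_kP_I$. The increasing limit along the cells containing $0$ is thus a measure whose restriction to $\{\Gamma\cap I\ne\emptyset\}$ is $v_kP_I$, for every cell $I$ of level $k$. Let $\nu$ be its average over the grid. Then $\nu$ is shift invariant, $\nu(0\in\Gamma)=1$, and
$$\nu(\Gamma\cap B\ne\emptyset)\le2v_k\quad\text{for every interval $B$ of $2^k$ integers}. \tag{7}$$

**Lemma 4.** *Let $n\ge1$ and $s=\max\{s_k:2^k>n\}$. Let $f,g\in L^2(\nu)$ be functions of $\Gamma\cap(-\infty,0]$ and $\Gamma\cap[n,\infty)$ respectively, each vanishing on the empty set. Then*
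$$\Big|\int fg\,d\nu\Big|\le20s\,\|f\|_2\|g\|_2.$$

*Proof.* We may take $f,g\ge0$. By the Cauchy–Schwarz inequality it suffices to work with a fixed grid, and we write $\nu$ for its measure.

Partition $(-\infty,0]$ into maximal cells. Each is the left half of a cell containing $1$, so there is at most one of each level $x$. Call it $J_x$. Partition $[n,\infty)$ into cells $J'_y$ in the same way. Let $N_x$ be the event that the last point of $\Gamma\cap(-\infty,0]$ lies in $J_x$, and put $f_x=f1_{N_x}$. Define $g_y$ symmetrically. Then $f=\sum f_x$ and $g=\sum g_y$ are orthogonal sums.

Under $P_{J_x}$, the part of $\Gamma$ to the right of $J_x$ is independent of the rest. The event $N_x$ depends only on this right part. It has probability at least $1/2$, since it occurs whenever the sibling of $J_x$ is empty. On $N_x$, the function $f$ agrees with a function of the rest of $\Gamma$. Therefore
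$$\int f_x^2\,1\{\Gamma\cap J'_y\ne\emptyset\}\,d\nu\le2P_{J_x}(\Gamma\cap J'_y\ne\emptyset)\,\|f_x\|_2^2.$$

Let $k$ be the level of the smallest cell containing $J_x$ and $J'_y$. Then $k>\max(x,y)$ and $2^k>n$, and the probability on the right equals $s_kv_y/v_{k-1}$. The symmetric bound holds for $g_y$. By Cauchy–Schwarz and $v_j/v_{j-1}\ge3/2$,
$$\int f_xg_y\,d\nu\le2s_k\frac{\sqrt{v_xv_y}}{v_{k-1}}\|f_x\|_2\|g_y\|_2\le2s\,(2/3)^{|x-y|/2}\|f_x\|_2\|g_y\|_2.$$
Sum over $x$ and $y$, using $\sum_{j\in\mathbb Z}(2/3)^{|j|/2}<10$. ∎

We pass from one wave to all waves by the Poisson analogue of the Kolmogorov–Rozanov argument for Gaussian processes.

**Lemma 5.** *With $\nu_z=\nu$, the types constructed in Appendix B satisfy $\rho(n)\le20\max\{s_k:2^k>n\}$.*

*Proof.* Let $F$ and $G$ be square-integrable functions of the past and future types. They are independent given $\eta$. Replacing them by their conditional means given $\eta$ preserves their covariance and does not increase their variances. So we may regard them as functions of $\eta$.

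For square-integrable functions of a Poisson process with $\sigma$-finite intensity $\mu$, the Fock space identity [12, Theorem 1.1] states that
$$\operatorname{Cov}(F,G)=\sum_{m\ge1}\frac1{m!}\langle F_m,G_m\rangle_{L^2(\mu^m)}. \tag{8}$$
Here $F_m(\omega_1,\dots,\omega_m)=E[\Delta_{\omega_1}\cdots\Delta_{\omega_m}F]$ and $\Delta_\omega F(\eta)=F(\eta+\delta_\omega)-F(\eta)$.

Let $\Pi_-$ be the orthogonal projection of $L^2(\mu)$ onto the functions of $(z,\Gamma\cap(-\infty,0],u)$ that vanish when this intersection is empty. Define $\Pi_+$ using $[n,\infty)$. Integrating Lemma 4 over $(z,u)$ gives $\|\Pi_-\Pi_+\|\le\kappa:=\min(1,20s)$.

A wave affects the past types only through $(z,\Gamma\cap(-\infty,0],u)$, and has no effect if the intersection is empty. Hence $F_m=\Pi_-^{\otimes m}F_m$, and likewise $G_m=\Pi_+^{\otimes m}G_m$. It follows that
$$|\langle F_m,G_m\rangle|\le\kappa^m\|F_m\|_2\|G_m\|_2.$$
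Now Cauchy–Schwarz and (8) give $|\operatorname{Cov}(F,G)|\le\kappa\sqrt{\operatorname{Var}F\operatorname{Var}G}$. ∎

**Theorem 3.** *Fix a demand law and a rate $a$. Some stable input with this demand law has $\rho(n)=O(a(n))$ if and only if (4) holds. If (4) fails, every input with this demand law and $\rho(n)=O(a(n))$ has $P(L=\infty)=1$.*

*Proof.* Write $a_k=a(2^k)$, and let $K$ denote finite constants that may change from line to line. The last sentence follows from the equivalence and Theorem 1.

*Sufficiency.* By (4), $\sum_k2^k\min\{H_z(2^k),e^{-CA_k}\}$ is finite for almost every $z$. Since $2^ke^{-CA_k}\to\infty$, the minimum eventually equals $H_z(2^k)$. Hence $m_z(1)<\infty$, and the construction of Appendix B is available.

Take $s_k=\min(1/2,2Ca_k)$ and $\nu_z=\nu$. Lemma 5 gives $\rho(n)\le40Ca(n)$. Also
$$v_k=2^k\prod_{j\le k}(1-s_j/2)\le K2^ke^{-CA_k}.$$
Since $\int h(z,\Gamma)\,\nu(d\Gamma)\le m_z(1)$, we have $h<\infty$ almost everywhere. With $B_k=\{-j:2^k\le j<2^{k+1}\}$,
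$$\min(1,h)\le\sum_{k\ge0}\min\{1,|\Gamma\cap B_k|\,H_z(2^k)\}.$$
Using (7) and $\int|\Gamma\cap B_k|\,d\nu=2^k$, we obtain
$$\int\min(1,h)\,d\mu\le2\sum_{k\ge0}E[\min\{2v_k,2^kH_Z(2^k)\}]<\infty.$$
Lemma 3 gives stability.

*Necessity.* Consider a stable input with $\rho(n)=O(a(n))$. We first recall a doubling estimate in the manner of Ibragimov [13] and Peligrad [14]. Suppose that $\operatorname{Var}f(Z)=1$, and let $\sigma_i$ be the standard deviation of a sum of $2^i$ consecutive terms $f(Z_j)$. Shifting the second half of a sum by $g=2^{\lfloor i/3\rfloor}$ places changes at most $2g$ terms. Thus
$$\sigma_{i+1}\le\sqrt{2+2\rho(g)}\,\sigma_i+2g.$$
Divide by $2^{(i+1)/2}$ and iterate. The added terms are $O(2^{-i/6})$ and so are summable. Therefore
$$\sigma_k^2\le K2^k\exp\Big(3\sum_{j=0}^k\rho(2^j)\Big)\le K2^ke^{bA_k}, \tag{9}$$
with positive constants $K$ and $b$ that do not depend on $f$.

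Put $C=b+2$ and, for $k\ge1$,
$$f_k(z)=\min\{H_z(2^k),e^{-CA_k}\},\qquad W_k=\sum_{2^{k-1}<j\le2^k}f_k(Z_j),\qquad w_k=E[W_k].$$
Then $\sum W_k\le\Sigma^+<\infty$ almost surely, by Lemma 1. We must show that $\sum w_k<\infty$.

Since $f_k^2\le e^{-CA_k}f_k$, estimate (9) gives $\operatorname{Var}W_k\le Ke^{-2A_k}w_k$. For $l\ge k+2$, the blocks of $W_k$ and $W_l$ are at least $2^{l-2}$ apart. Their correlation is therefore at most $Ka_{l-2}\le K\sqrt{a_ka_{l-2}}$ in absolute value, and
$$|\operatorname{Cov}(W_k,W_l)|\le K\left(e^{-A_k}\sqrt{a_kw_k}\right)\left(e^{-A_{l-2}}\sqrt{a_{l-2}w_l}\right).$$
We have $\sum_ka_ke^{-2A_k}\le\int_0^\infty e^{-2x}dx=1/2$. By Cauchy–Schwarz, these covariances sum to at most $K\sum_{k\le N}w_k$ over $k+2\le l\le N$. The pairs with $|k-l|\le1$ contribute at most $3\sum_{k\le N}\operatorname{Var}W_k$. Hence
$$\operatorname{Var}\Big(\sum_{k\le N}W_k\Big)\le K\sum_{k\le N}w_k.$$
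If $\sum w_k=\infty$, Chebyshev's inequality would give $\sum W_k=\infty$ almost surely, a contradiction. This proves (4). ∎

Under $\varphi$-mixing, the second Borel–Cantelli lemma holds at any rate (see [3, Remark 3.3]), so $E[Y]<\infty$ remains necessary for stability. Under $\rho$-mixing, the dividing line is the condition in Ibragimov's central limit theorem [13].

**Corollary 2.** *Fix a rate $a$. Stability is equivalent to $E[Y]<\infty$ for all inputs with $\rho(n)=O(a(n))$ if and only if $\sum_ka(2^k)<\infty$.*

*Proof.* If $A_k\le A<\infty$ for all $k$, then $\min\{H_Z(2^k),e^{-CA_k}\}\ge e^{-CA}H_Z(2^k)$. So (4) implies $\sum2^kP(Y>2^k)<\infty$, that is, $E[Y]<\infty$.

If $A_k\to\infty$, take single arrivals with $Z=Y$. With $C=1$, the series in (4) equals $E[\psi(Y)]$, where
$$\psi(y)=\sum_{k\ge0:\,2^k<y}2^ke^{-A_k}=o(y).$$
Choose increasing $y_i\ge2^i$ with $\psi(y_i)\le2^{-i}y_i$, and let $P(Y=y_i)$ be proportional to $1/y_i$. Then $E[Y]=\infty$ and (4) holds, so Theorem 3 supplies a stable input. ∎

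## References

1. H. Toyoizumi, *The Battle of Infinity: Explosive Demand Surge vs Gigantic Service Providers*, arXiv:2008.13360 (2020).
2. R. C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surv. **2**, 107 (2005).
3. J. Dedecker, F. Merlevède and E. Rio, *Criteria for Borel–Cantelli lemmas with applications to Markov chains and dynamical systems*, arXiv:1904.01850 (2019).
4. F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. (Springer, 2003).
5. T. D. Cong, *On the $M^X/G/\infty$ queue with heterogeneous customers in a batch*, J. Appl. Probab. **31**, 280 (1994).
6. M. Yajima, T. Phung-Duc and H. Masuyama, *The stability condition of BMAP/M/∞ queues*, Proc. QTNA (2016).
7. M. Yajima, *Studies on Batch Arrival Infinite-Server Queues and Related Models*, doctoral thesis, Tokyo Institute of Technology (2020).
8. D. Tanny, *A zero-one law for stationary sequences*, Z. Wahrsch. Verw. Gebiete **30**, 139 (1974).
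9. G. L. O'Brien, *The occurrence of large values in stationary sequences*, Z. Wahrsch. Verw. Gebiete **61**, 347 (1982).
10. D. Tasche, *On the second Borel–Cantelli lemma for strongly mixing sequences of events*, J. Appl. Probab. **34**, 381 (1997).
11. E. Rio, *A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws*, Ann. Probab. **23**, 918 (1995).
12. G. Last and M. D. Penrose, *Poisson process Fock space representation, chaos expansion and covariance inequalities*, Probab. Theory Relat. Fields **150**, 663 (2011).
13. I. A. Ibragimov, *A note on the central limit theorem for dependent random variables*, Theory Probab. Appl. **20**, 135 (1975).
14. M. Peligrad, *Invariance principles for mixing sequences of random variables*, Ann. Probab. **10**, 968 (1982).
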